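# CYCLING AND EXPONENTIAL LOWER BOUNDS FOR AN INTERIOR-POINT ALGORITHM WITH INEXACT STEP COMPUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point algorithm of Curtis, Schenk, and Wächter [*SIAM J. Sci. Comput.*, 32 (2010), pp. 3447–3475] is known to attain dual feasibility provided its penalty parameter stays bounded. We show that this proviso cannot be removed, and that inexactness is the reason. With the published parameter values, a small barrier parameter $\mu$, and small initial slacks, suitably chosen steps pass the algorithm's tests, have residuals tending to zero, and cycle forever. The problem is a strictly convex quadratic program in three variables, two of them fixed by their bounds. On a degenerate equality constrained problem, no prescribed sequence of residual tolerances excludes convergence to a feasible nonstationary point. On a family of convex problems with linearly independent active constraints but a thin interior, an explicit inexact solver needs $2^{\Omega(1/\mu)}$ iterations. In contrast, under standard smoothness and boundedness assumptions, exact solves yield approximate stationarity in polynomially many iterations, with no constraint qualification and no assumed bound on the penalty parameter. One additional residual test extends this guarantee to inexact solves.

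**Key words.** constrained optimization, interior-point methods, inexact linear system solvers, penalty functions, counterexamples, worst-case complexity

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C51, 90C60

## 1. Introduction.

We study the line-search interior-point algorithm of Curtis, Schenk, and Wächter [10] for the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $c_{\mathcal E}:\mathbb R^n\to\mathbb R^p$, and $c_{\mathcal I}:\mathbb R^n\to\mathbb R^q$. The algorithm extends the method of [8], has been implemented in IPOPT [5], and is the inner solver of the recent method [6]. It is designed to tolerate rank-deficient Jacobians, and it accepts any approximate solution of the primal-dual system that passes one of three termination tests.

Its convergence theory leaves one case unresolved. Theorem 3.4 of [10] guarantees dual feasibility only when the penalty parameter is bounded. Accordingly, outcome (ii) of [10, Theorem 3.13] allows a barrier subproblem to remain unsolved forever although its feasibility tolerance is met. Later analyses of related step-decomposition methods make the same division. The method of [9] has a complexity bound under the linear independence constraint qualification (LICQ). Without the LICQ, and when the weight of the constraints in the merit function diverges, the guarantees of [2, 3, 17] concern the infeasibility measure alone.

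We ask whether outcome (ii) can occur on a problem that the algorithm ought to solve, and whether inexactness has anything to do with it. Both answers are yes.

1. For small $\mu$ and small initial slacks, acceptable steps can cycle among three feasible nonoptimal points of a strictly convex quadratic program with simple bounds and two fixed variables. The dual residuals are zero and the primal residuals tend to zero (Theorem 3.2).
2. Given any positive sequence of residual tolerances, acceptable steps that meet them can converge to a feasible nonstationary point of a problem with two degenerate equality constraints (Theorem 3.6).
3. These two results choose the steps adversarially. A fully specified solver, which tries the Newton step and then projected conjugate gradients, needs at least $2^{1/(7\mu)}$ iterations on a family of thin convex problems satisfying the LICQ (Theorem 3.9).
4. With exact solves, and under the smoothness and boundedness conditions of Assumption 2.2, the dual infeasibility and the stationarity measure for the constraint violation are both at most $\epsilon$ within $O(\epsilon^{-6})$ iterations. The constant is polynomial in $1/\mu$. The same holds for inexact solves if one extra inequality is enforced whenever the penalty parameter is raised (Theorem 4.1).

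In particular, exact solves need only $\mu^{-O(1)}$ iterations on the problems of item 3. This separation contrasts with feasible path-following methods for convex quadratic programming, where small relative residuals preserve the complexity of the exact method [12].

The best-known failure of line-search interior-point methods is that of Wächter and Biegler [18], which the algorithm of [10] was designed to avoid. Leyffer [15] showed that a penalty interior-point method for complementarity constraints can converge to a nonstationary point. Andreani, Martínez, and Santos [1] showed that Newton's method can approach a minimizer while the gradient of the Lagrangian stays large. Those examples use exact steps, whereas the failures here are caused by the linear-system residual. Our third example uses the familiar fact that a large penalty parameter forces short steps along a curved constraint [7, 16]. Polynomial bounds without a constraint qualification are known for other algorithms and stationarity measures; see, e.g., [11, 14].

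Section 2 recalls the algorithm and proves two basic estimates. Section 3 contains the examples, section 4 the upper bound, and section 5 some remarks on the scope of the results.

*Notation.* Norms are Euclidean unless marked otherwise, $e$ is a vector of ones, and $\xi_+=\max\{0,\xi\}$. Parenthesized superscripts denote components. We omit the iteration index when it is clear.

## 2. The interior-point algorithm.

**2.1. Steps and termination tests.** We describe the inner loop of [10, Algorithm 2.2] for a fixed $\mu\in(0,1]$. For $z=(x,s)$ with $s>0$ and $S=\operatorname{diag}(s)$, let

$$c(z)=\begin{bmatrix}c_{\mathcal E}(x)\\ c_{\mathcal I}(x)-s\end{bmatrix},\qquad \gamma(z)=\begin{bmatrix}\nabla f(x)\\ -\mu e\end{bmatrix},\qquad A(z)=\begin{bmatrix}\nabla c_{\mathcal E}(x)^T&0\\ \nabla c_{\mathcal I}(x)^T&-S\end{bmatrix},$$

and define the penalty function

$$\phi(z;\pi)=f(x)-\mu\sum_{i=1}^q\ln s^{(i)}+\pi\|c(z)\|.$$

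The *parameters* are $\psi,\zeta\ge0$; $\omega,\epsilon_2,\delta_\pi,\pi_{-1}>0$; $\kappa,\epsilon_3,\tau,\eta_1,\eta_2,\varepsilon\in(0,1)$; $\epsilon_v\in(0,1]$; and $\theta_0\in(0,\frac12]$. We put $\theta=\theta_0\mu$, as in [10, Table 4.1]. The starting point has $s_0>0$ and $s_0\ge c_{\mathcal I}(x_0)$.

Write $g_k=\|A_k^Tc_k\|$. Iteration $k$ first selects a *normal step* $v_k$ with $\|v_k\|\le\omega g_k$. Its decrease

$$\Delta_k^v:=\|c_k\|-\|c_k+A_kv_k\|$$

must be at least $\epsilon_v$ times that of the *Cauchy step*, which is the best step of the form $-\alpha A_k^Tc_k$ with $0\le\alpha\le\omega$.

Next, given a symmetric matrix $W_k$, a linear solver supplies a direction $d_k=v_k+u_k$ and trial multipliers $\lambda_k^+$, with residuals

$$\rho_k=W_kd_k+\gamma_k+A_k^T\lambda_k^+,\qquad r_k=A_ku_k. \tag{2.1}$$

The solve is *exact* if both vanish. The *relative residual* is $\|(\rho_k,r_k)\|/\|(\gamma_k+A_k^T\lambda_k,A_kv_k)\|$. Define

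$$\begin{aligned}Q_k(d)&=\gamma_k^Td+\tfrac12d^TW_kd,& \Delta_k^d&=\|c_k\|-\|c_k+A_kd_k\|,\\ J_k&=\gamma_k^Td_k+\max\{\tfrac12u_k^TW_ku_k,\theta\|u_k\|^2\},&\Delta m_k&=-\gamma_k^Td_k+\pi_k\Delta_k^d.\end{aligned}$$

In this notation, the *dual residual condition* is

$$\|\rho_k\|\le\kappa\min\big\{\|(\gamma_k+A_k^T\lambda_k,A_kv_k)\|,\ \|(\gamma_{k-1}+A_{k-1}^T\lambda_k,A_{k-1}v_{k-1})\|\big\}, \tag{2.2}$$

with the second entry omitted for $k=0$. The *tangential condition* requires one of

$$\|u_k\|\le\psi\|v_k\|, \tag{2.3a}$$

$$\tfrac12u_k^TW_ku_k\ge\theta\|u_k\|^2\quad\text{and}\quad Q_k(d_k)-Q_k(v_k)\le\zeta\|v_k\|. \tag{2.3b}$$

The *model reduction condition* for a value $\pi$ is

$$J_k\le\pi(\Delta_k^d-\tau\epsilon_3\Delta_k^v). \tag{2.4}$$

A step is acceptable if it passes one of the following tests.

- **Test 1.** Conditions (2.2) and (2.3) hold, and (2.4) holds with $\pi=\pi_{k-1}$.
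- **Test 2.** We have $g_k\le\epsilon_2\|\gamma_k+A_k^T\lambda_k\|$, and (2.2) holds after $v_k$, $u_k$, and $d_k$ are reset to zero. If only this test is passed, the reset is made and we call the iteration *null*.
- **Test 3.** Conditions (2.2) and (2.3) hold, and $\Delta_k^d\ge\epsilon_3\Delta_k^v>0$.

If Test 3 is passed and

$$\pi_k^{trial}:=\frac{J_k}{(1-\tau)\Delta_k^d} \tag{2.5}$$

exceeds $\pi_{k-1}$, then $\pi_k=\pi_k^{trial}+\delta_\pi$. Otherwise $\pi_k=\pi_{k-1}$. Thus (2.4) holds with $\pi=\pi_k$ in every nonnull iteration, that is,

$$\Delta m_k\ge\max\{\tfrac12u_k^TW_ku_k,\theta\|u_k\|^2\}+\tau\epsilon_3\pi_k\Delta_k^v. \tag{2.6}$$

Let $z_k(\alpha)=(x_k+\alpha d_k^x,\ s_k+\alpha S_kd_k^s)$, and let $\alpha_k^{\max}$ be the largest $\alpha\le1$ with $\alpha d_k^s\ge-\eta_1e$. The steplength $\alpha_k$ is the first of $\alpha_k^{\max},\alpha_k^{\max}/2,\dots$ that satisfies

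$$\phi(z_k(\alpha);\pi_k)\le\phi(z_k;\pi_k)-\eta_2\alpha\Delta m_k. \tag{2.7}$$

The next iterate is $z_k(\alpha_k)$ with its slacks reset to $\max\{s,c_{\mathcal I}(x_{k+1})\}$. The new multipliers must satisfy

$$D_k:=\|\gamma_k+A_k^T\lambda_{k+1}\|\le\|\gamma_k+A_k^T\lambda_k^+\|.$$

A *run* is any sequence generated by these rules. It *stops* at iteration $k$ if

$$\|\gamma_k+A_k^T\lambda_{k+1}\|_\infty\le\varepsilon\mu\quad\text{and}\quad\|c_k\|_\infty\le\varepsilon\mu, \tag{2.8}$$

or if, for a given $\varepsilon_{\inf}>0$,

$$g_k\le\varepsilon_{\inf}\quad\text{and}\quad\|c_k\|_\infty>\varepsilon\mu. \tag{2.9}$$

Criterion (2.8) is [10, (3.24)], and $\mu$ is reduced only after it is met. The infeasibility criterion is left open in [10], and (2.9) is our choice. The runs constructed in section 3 have $\|c_k\|_\infty\le\varepsilon\mu$ throughout, so they do not depend on $\varepsilon_{\inf}$.

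Whenever $\frac12u_k^TW_ku_k\ge\theta\|u_k\|^2$, expanding $Q_k$ gives

$$J_k=Q_k(d_k)-Q_k(v_k)+(\gamma_k-W_ku_k)^Tv_k. \tag{2.10}$$

If $W_k\succeq2\theta I$, an exact solve has $Q_k(d_k)-Q_k(v_k)=-\frac12u_k^TW_ku_k$. It therefore passes Test 3 when $g_k>0$ and Test 1 when $g_k=0$.

**2.2. Basic estimates.** The first estimate is standard.

LEMMA 2.1. *If $g_k>0$, every normal step satisfies*

$$\frac{\epsilon_v}{2}\min\{\omega,\|A_k\|^{-2}\}\frac{g_k^2}{\|c_k\|}\le\Delta_k^v\le\frac{g_k\|v_k\|}{\|c_k\|}.$$

*Proof.* For $\alpha=\min\{\omega,\|A\|^{-2}\}$ we have $\|c-\alpha AA^Tc\|^2\le\|c\|^2-\alpha g^2$, which gives the lower bound. The upper bound follows from $\|c\|\,\|c+Av\|\ge\|c\|^2+(A^Tc)^Tv$. ∎

We use a quantitative form of [10, Assumption 3.3], with $f$ shifted to be nonnegative.

*Assumption 2.2.* There are $M\ge1$ and a convex set containing all $x_k$ and $x_k+d_k^x$ on which $f\ge0$, $e^Tc_{\mathcal I}\le M$, and both $\nabla f$ and the Jacobian of $(c_{\mathcal E},c_{\mathcal I})$ are bounded by $M$ and $M$-Lipschitz. Moreover, $\|W_k\|\le M$ for all $k$.

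Put

$$X=\max\{M,\ q,\ 1/\mu,\ \phi(z_0;\pi_{-1}),\ \|\gamma_0+A_0^T\lambda_0\|\}.$$

The letter $P$ stands for a quantity $CX^C$, where $C\ge1$ depends only on the parameters and may change from one occurrence to the next.

The following potential is a variant of the scaled and shifted penalty function of [4, 10]. With $\pi_*=\pi_{-1}/2$, $B=\max\{1,\sqrt q/\pi_*\}$, and $\chi=q\ln B+M$, let

$$\Psi(z,\pi)=\frac{\phi(z;\pi)+\chi}{\pi-\pi_*}=\|c(z)\|+\frac{\phi(z;\pi_*)+\chi}{\pi-\pi_*},\qquad\Psi_k=\Psi(z_k,\pi_k). \tag{2.11}$$

LEMMA 2.3. *Under Assumption* 2.2, *every run satisfies*

$$\max\{\|c_k\|,\|c(z_k(\alpha_k))\|\}\le\Psi_k\le P,\qquad\Psi_{k+1}\le\Psi_k-\eta_2\alpha_k\Delta m_k/\pi_k.$$

*Moreover, $s_k$, $\gamma_k$, $A_k$, $v_k$, and $u_k$ have norm at most $P$.*

*Proof.* We have $e^Ts\le M+\sqrt q\,\|c(z)\|$ and $\ln s^{(i)}\le\ln B+s^{(i)}/B$. Hence $\phi(z;\pi_*)+\chi\ge0$. By (2.11), $\Psi(z,\pi)$ is at least $\|c(z)\|$ and is nonincreasing in $\pi$. The slack reset does not increase $\phi$, so (2.7) gives the stated decrease. Also $\Psi_0\le\Psi(z_0,\pi_{-1})\le P$.

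The bounds on $s_k$, $\gamma_k$, $A_k$, and $v_k$ follow. The bound on $u_k$ is immediate under (2.3a). Under (2.3b) it follows from $\theta\|u\|^2\le\zeta\|v\|+\|\gamma+Wv\|\,\|u\|$. ∎

## 3. Lower bounds for inexact step computations.

In all three examples, $x=(t,y,w)\in\mathbb R^3$, $\lambda_0=0$, and $\lambda_{k+1}=\lambda_k^+$. The matrix $W_k=W$ is constant with $W\succeq\mu I\succeq2\theta I$. Consequently the Hessian modification of [10] is never invoked, the first inequality in (2.3b) is automatic, and (2.10) applies.

**3.1. Cycling on a strictly convex quadratic program.**

*Example 3.1.* Let $W=\operatorname{diag}(I_3,\mu I_4)$ and consider

$$\min\ \tfrac32t^2+\tfrac12y^2+\tfrac12w^2\quad\text{s.t.}\quad y\ge0,\ \ -y\ge0,\ \ w\ge0,\ \ -w\ge0.$$

The origin is the unique solution and the unique first-order optimal point.

THEOREM 3.2. *Suppose that $\zeta>0$ and $\eta_2\le1/10$. Put $\eta=\min\{\eta_1,\frac12\}$, and let*

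$$\mu\le\min\{\eta^2/144,\ \zeta/52,\ \zeta^2/16\},\qquad|t_0|\ge2\mu,\qquad\kappa'>0.$$

*For every sufficiently small $a_0>0$ and every rule for choosing normal steps, there is a run on Example* 3.1 *from $x_0=(t_0,0,0)$ and $s_0=a_0e$ with the following properties.*

(i) *Each $x_k=(t_k,0,0)$ is feasible. For some $T$ with $|T|\ge2\mu$, we have $t_k\in\{T,T/4,-T/2\}$ for all large $k$.*

(ii) *Each $\rho_k$ is zero. The relative residuals are at most $\kappa'$ and tend to zero R-linearly.*

(iii) *We have $c_k\to0$ and $\pi_k\to\infty$, and the run never stops.*

For the values in [10, Table 4.1], the theorem applies to every $\mu\le6\times10^{-4}$. The idea is that one penalty update can make $\pi\|c\|$ at least $\zeta/2$, however small $\|c\|$ is. The line search then accepts an increase in $f$ in exchange for a decrease in this term, and another update restores the term.

We use iterates satisfying

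$$x=(t,0,0),\qquad s=(a,a,b,b),\qquad\|c\|\le2a_0,\qquad\pi_{k-1}\|c\|^2\le1, \tag{3.1}$$

where $t$ lies in a finite set of nonzero values determined by $t_0$ and $\mu$. In this subsection, asymptotic notation refers to $a_0\to0$ and is uniform over these iterates and over all normal steps.

Here $c=-s$ and $A^Tc=(0,0,0,a^2,a^2,b^2,b^2)$, so $\frac12\|c\|^2\le g\le\|c\|^2$. By Lemma 2.1,

$$\|v\|=O(\|c\|^2),\qquad\Delta^v=\Theta(\|c\|^3),\qquad\pi_{k-1}\Delta^v=o(1). \tag{3.2}$$

All directions will have the form

$$d=(-3t,0,0,\xi,\xi,\xi',\xi'),\qquad\xi,\xi'\ge-\eta. \tag{3.3}$$

The multipliers with components $\mu((d^s)^{(i)}-1)/s^{(i)}$ give $\rho=0$, so (2.2) holds. We have $\alpha^{\max}=1$, and the slack reset has no effect. Set

$$E=9t^2,\qquad L=-2\mu(\xi+\xi'),\qquad N=\mu(\xi^2+\xi'^2).$$

Then $\gamma^Td=-E+L$ and $Q(d)=-E/2+L+N$. The constraints are linear, and $-\sigma\le-\ln(1+\sigma)\le-\sigma+\sigma^2$ for $\sigma\ge-\frac12$. Hence

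$$\phi(z(\alpha);\pi)-\phi(z;\pi)=(\tfrac32\alpha^2-\alpha)E+\Gamma(\alpha)+\pi(\|c+\alpha Ad\|-\|c\|), \tag{3.4}$$

where the change in the barrier term satisfies $\alpha L\le\Gamma(\alpha)\le\alpha L+2\alpha^2N$.

LEMMA 3.3. *Suppose that* (3.1) *holds, $E\le\eta^2\mu$, and $a_0$ is small. Then some direction* (3.3) *passes Test* 3 *and yields*

$$\pi_k\|c_k\|\ge\zeta/2,\qquad\pi_k\|c_k\|^2\le1,\qquad\alpha_k\in\{\tfrac12,\tfrac14\},\qquad\tfrac34\|c_k\|\le\|c_{k+1}\|\le\|c_k\|.$$

*Proof.* By symmetry assume $a\ge b$. Put $\xi_0=\Delta^v/\|c\|$, which is positive and $o(1)$. For $\xi'\in[-\eta,-\xi_0]$, define $\xi\ge-\xi_0$ continuously by

$$a^2(1+\xi)^2+b^2(1+\xi')^2=(1-\xi_0)^2(a^2+b^2).$$

This equation says that $\Delta^d=\Delta^v$. It implies

$$a^2(2\xi+\xi^2)\le-b^2(2\xi'+\xi'^2)\le-a^2(2\xi'+\xi'^2),$$

and hence $L\ge N$.

At $\xi'=-\xi_0$ we have $L+N=o(1)$. At $\xi'=-\eta$ we have $L+N\ge2\mu\eta^2\ge2E$. Some intermediate value therefore gives

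$$L+N=E/2+Q(v)+\zeta\|v\|=E/2+o(1).$$

For this direction $Q(d)-Q(v)=\zeta\|v\|$, so Test 3 is passed.

Now $\|\gamma\|^2=E+4\mu^2$, $\|Wd\|^2=E+2\mu N$, and $E\le\mu/4$. Thus $\|\gamma-Wu\|\le2\sqrt\mu\le\zeta/2$, and (2.10) gives

$$\tfrac12\zeta\|v\|\le J\le\tfrac32\zeta\|v\|.$$

By the upper bound in Lemma 2.1,

$$\pi_k\ge\pi_k^{trial}\ge\frac{\zeta\|c\|}{2g}\ge\frac{\zeta}{2\|c\|}.$$

By (3.2), we also have $\pi_k^{trial}=O(1/\|c\|)$. Hence $\pi_k\|c\|^2\le1$ and $\pi_k\Delta^v=o(1)$. In particular, $\Delta m\le E+o(1)$.

At $\alpha=1$, expression (3.4) is at least $E/2-o(1)$, so this steplength is rejected. At $\alpha=\frac14$, its last term is nonpositive by convexity, so it is at most

$$-\tfrac5{32}E+\tfrac14(L+N)=-\tfrac1{32}E+o(1).$$

Since $\eta_2\Delta m/4\le E/40+o(1)$, condition (2.7) holds at $\alpha=\frac14$. Thus $\alpha_k\in\{\frac12,\frac14\}$. Every slack is multiplied by at least $\frac34$, and $\|c\|$ does not increase. ∎

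LEMMA 3.4. *Suppose that* (3.1) *holds, $E\le\eta^2\mu$, $\pi_{k-1}\|c_k\|\ge\zeta/4$, and $a_0$ is small. Then the direction* (3.3) *with $\xi=\xi'=-E/(10\mu)$ passes Test* 1, *leaves $\pi$ unchanged, and yields $\alpha_k=1$.*

*Proof.* We have $|\xi|\le\eta^2/10\le1/40$, $L=0.4E$, and $N\le0.005E$. Hence $Q(d)-Q(v)$ and $J$ are both at most $-0.095E+o(1)<0$. Moreover, $\Delta^d=|\xi|\,\|c\|\ge\Delta^v$. So Test 1 is passed and $\pi$ is not raised.

Since $\zeta/4\ge13\mu$, we have $\pi\Delta^d\ge1.3E$. At $\alpha=1$, expression (3.4) is at most

$$0.91E-\pi\Delta^d\le-\tfrac1{10}(0.6E+\pi\Delta^d)=-\tfrac1{10}\Delta m,$$

which gives (2.7). ∎

*Proof of Theorem* 3.2. While $E>\eta^2\mu$, take $\xi=\xi'=0$. Then $Q(d)-Q(v)$ and $J$ equal $-E/2+o(1)$, so Test 1 is passed by (3.2), and $\pi$ is unchanged. Here $\Delta m=E$, and (3.4) shows that $\alpha_k=\frac12$. Thus $t_{k+1}=-t_k/2$.

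Let $T$ be the first $t_k$ with $E\le\eta^2\mu$. Either $T=t_0$ or $|T|>\eta\sqrt\mu/6$, so $|T|\ge2\mu$.

Whenever $t_k=T$, apply Lemma 3.3, which moves $t$ to $-T/2$ or $T/4$. Then apply Lemma 3.4 once or twice, respectively. Each application multiplies $t$ by $-2$, so $t$ returns to $T$. Lemma 3.4 is applicable because

$$\pi\|c\|\ge\tfrac{\zeta}{2}\cdot\tfrac34\cdot\tfrac{39}{40}\ge\tfrac\zeta4.$$

All of these steps preserve (3.1), which proves (i).

The last step of each cycle multiplies $\|c\|$ by the fixed factor $1-9T^2/(40\mu)<1$. Thus $c_k\to0$ R-linearly, and $\pi_k\to\infty$ by Lemma 3.3. Both $\|c+Ad\|$ and $\|c+Av\|$ are at most $\|c\|$, so $\|r_k\|\le4\|c_k\|\le8a_0$.

For every $\lambda$, the first component of $\gamma_k+A_k^T\lambda$ is $3t_k$, whose absolute value is at least $\frac32\mu$. This proves (ii) and excludes (2.8). Taking $2a_0\le\varepsilon\mu$ excludes (2.9). ∎

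The same cycle occurs with exact Hessians. Choose $\varpi$ so that $\cos\varpi t$ has period $|T|/4$, and replace $\frac32t^2$ by

$$F(t)=\tfrac32t^2-2\varpi^{-2}(1-\cos\varpi t).$$

This function is analytic and $1\le F''\le5$. At integer multiples of $T/4$ it has $F=\frac32t^2$, $F'=3t$, and $F''=1$. Every iterate and trial point above has $t$ equal to such a multiple. The run is therefore unchanged, and $W$ is now the exact scaled Hessian of the primal variant of the algorithm, namely [10, (2.6)] with $\Sigma=\mu I$.

**3.2. Convergence to a nonstationary point.** One might hope to prevent failure by forcing the residuals to zero faster. The next example rules this out, for all parameter values.

*Example 3.5.* Let $W=I$ and $G(\xi)=\xi^4+(-\xi)_+^3$, and consider

$$\min\ \tfrac12\|x-e\|^2\quad\text{s.t.}\quad G(y)=0,\ \ G(w)=0.$$

The functions are twice continuously differentiable. The feasible set is the $t$-axis, and the solution is $(1,0,0)$.

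THEOREM 3.6. *Let $\mu\le\frac12$, and let $\{\kappa_k\}$ be any positive sequence. From a suitable starting point there is a run on Example* 3.5, *with Cauchy normal steps, $\rho_k=0$, and $\|r_k\|\le\kappa_k$, that never stops and converges to a point $(\bar t,0,0)$ with $0\le\bar t\le\frac14$.*

At this limit, $f$ has a negative derivative along the feasible line. No choice of multipliers makes the gradient of the Lagrangian small at nearby points.

In the following lemma, implied constants depend only on the parameters, and $\sim$ means that the ratio tends to one as $a\to0$.

LEMMA 3.7. *Let $a>0$ be sufficiently small and $0<\hat a\le a^2$. Suppose that $x_k=(t,a,a^4)$ with $t\in[0,\frac14]$, and that $\pi_{k-1}\le a^{-2}$. Then there are two acceptable steps with $\rho=0$ and $\|r\|=O(a^3)$ that lead to*

$$x_{k+2}=(\hat t,\hat a,\hat a^4),\qquad0\le\hat t-t=O(a),\qquad\pi_{k+1}\le\hat a^{-2}.$$

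*The intermediate point satisfies $t\le t_{k+1}\le\hat t$ and $|y_{k+1}|+|w_{k+1}|=O(a)$.*

*Proof.* Write $\ell=1-t$. When $y,w>0$, the range of $A^T$ is the $(y,w)$-plane. Thus any direction with first component $\ell$ has $\rho=0$ for suitable multipliers.

*First step.* The Cauchy step is $v=-4\omega(0,a^7,a^{28})$, and $\Delta^v\sim16\omega a^{10}$. Take $u=(\ell,0,\xi)$, where $\xi\in[2,3]$ is the positive root of

$$Q(d)-Q(v)=-\tfrac12\ell^2-(1-a^4+4\omega a^{28})\xi+\tfrac12\xi^2=0.$$

Then $\|r\|=4a^{12}\xi$, so $\Delta^d\sim\Delta^v$ and Test 3 is passed. By (2.10), $J\sim4\omega a^7$. The penalty parameter is therefore raised to $\pi=\Theta(a^{-3})$.

The accepted point has $w\ge\alpha_k$, and $f$ decreases by at most $O(\alpha_k)$. Thus (2.7) implies $\alpha_k^4\le2a^4+O(\alpha_ka^3)$, whence $\alpha_k=O(a)$. The new point $(t',y',w')$ satisfies

$$0\le t'-t=O(a),\qquad a/2\le y'\le a,\qquad0<w'=O(a).$$

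*Second step.* Now $\ell'=1-t'\in[\frac12,1]$, $\|A\|=O(a^3)$, $\|c\|=O(a^4)$, and $\|v\|=O(a^7)$. For a constant $K\ge1$, let $\alpha_*$ be the power of $\frac12$ in $[Ka,2Ka)$. Take

$$d=\Big(\ell',\ \frac{\hat a-y'}{\alpha_*},\ \frac{\hat a^4-w'}{\alpha_*}\Big).$$

The last two components are $O(1/K)$. Hence $\|r\|=O(a^3)$ and

$$\gamma^Td=-\ell'^2+O(1/K),\qquad\pi(|\Delta^d|+\Delta^v)=O(1/K+a).$$

Both $J$ and $Q(d)-Q(v)$ equal $-\frac12\ell'^2+O(1/K+a)$. Fix $K$ large, and then take $a$ small. Test 1 is passed, $\pi$ is unchanged, and $-\gamma^Td\ge\frac18$.

At a trial steplength $2^i\alpha_*\le1$ with $i\ge1$, the $y$-coordinate is

$$y'+2^i(\hat a-y')\le2^i(\hat a-y'/2)\le-2^ia/5.$$

The penalty term there is at least $\pi(2^ia/5)^3=\Theta(8^i)$. The decrease in $f$ and the current penalty term together are $O(2^iKa)$. All these trials are therefore rejected when $a$ is small.

At $\alpha_*$, the constraint violation decreases and $f$ decreases by $-\alpha_*\gamma^Td-O(\alpha_*^2)$. Since $\Delta m\le-\gamma^Td+O(a)$ and $\eta_2<1$, this trial is accepted. Finally, $\pi=O(a^{-3})\le\hat a^{-2}$. ∎

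*Proof of Theorem* 3.6. Start at $(0,a_0,a_0^4)$ with $a_0^{-2}\ge\pi_{-1}$, and apply Lemma 3.7 repeatedly with levels $a_{j+1}\le a_j^2$. Choose each $a_j$ so that the two residuals of cycle $j$ are at most $\min\{\kappa_{2j},\kappa_{2j+1}\}$.

For small $a_0$, the total increase in $t$ is $O(\sum_ja_j)\le\frac14$, and $\|c_k\|_\infty\le\varepsilon\mu$ throughout. The iterates converge as claimed. The first component of $\gamma_k+A_k^T\lambda_{k+1}$ is at most $-\frac34$, so the run never stops. ∎

**3.3. An exponential lower bound for an explicit solver.** We now remove the adversary.

**Step rule.** *Use the Cauchy step as $v_k$. Try the Newton step, defined by $\rho_k=0$ and $A_kd_k=-c_k$, and accept it if it passes Test* 1. *Otherwise run the projected conjugate gradient method* [13] *from $d=v_k$, with multipliers minimizing $\|\rho_k\|$. Accept the first iterate, the initial one included, that passes Test* 1 *or* 3.

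Trying the Newton step first is in the spirit of [5]. Of the conjugate gradient iterates, only the initial one enters the proof.

*Example 3.8.* Let $\beta=3\mu$, $R=2/\sqrt\mu$, and $\Lambda=1/\kappa$. Let $H$ be the Huber function, equal to $\xi^2/2$ for $|\xi|\le R$ and to $R|\xi|-R^2/2$ otherwise. Put

$$h(t)=t_+^3-2(t-1)_+^3+(t-2)_+^3,$$

so that $0\le h'\le6$ and $0\le h''\le6$. For $\delta>0$, consider

$$\min\ \beta H(t-2+\Lambda y)+H(y)+H(w)\quad\text{s.t.}\quad y=0,\ \ \delta+w\ge0,\ \ \delta-w\ge0,\ \ 13-h(t)\ge0.$$

Start from $x_0=(2-R,0,0)$ and $s_0=(\mu^2,\mu^2,13)$, and use

$$W=\operatorname{diag}\left(\begin{bmatrix}1&\Lambda\\ \Lambda&\Lambda^2+1\end{bmatrix},\ 1,\ \mu I_3\right).$$

The problem is convex and strictly feasible, and the LICQ holds at every feasible point. Its solution is $(2,0,0)$, and $f(x_0)=6$. For small $\mu$ and $\delta\le\mu^2$, we have $W\succeq\mu I$, Assumption 2.2 holds on all of $\mathbb R^3$, and $X=O(1/\mu)$. Thus $P=\mu^{-O(1)}$ in this subsection.

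THEOREM 3.9. *For any fixed parameters there is $C>0$ with the following property. If $\mu$ is sufficiently small and $0<\delta\le2^{-C/\mu}$, then the run of the step rule on Example* 3.8 *does not stop within $2^{1/(7\mu)}$ iterations. This remains true if arbitrary acceptable steps, exact ones included, are used after the first iteration that rejects the Newton step.*

LEMMA 3.10. *Under these hypotheses, $t_k\le0$ and $\|c_k\|\le2\mu^2$ up to and including the first iteration $m$ that rejects the Newton step, or for all $k$ if there is none. The penalty parameter is not raised before iteration $m$. If $m$ exists, then $r_m=0$ and, for some $a$ with $0<a\le2^{-1/(3\mu)}$,*

$$\pi_m\ge\mu/a,\qquad\Psi_m\le Pa.$$

*Proof.* Consider a point $x=(t,0,0)$, $s=(a,a,13)$ with $2-R\le t\le0$ and $\delta<a\le\mu^2$. Put

$$\ell=\beta(2-t),\qquad b=a-\delta,\qquad\xi=b/a.$$

Then $c=(0,-b,-b,0)$, and the Cauchy step is $v=-\omega ab\,(0,0,0,1,1,0)$. It satisfies

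$$\gamma^Tv=2\mu\omega ab,\qquad\Delta^v=\sqrt2\,\omega a^2b. \tag{3.5}$$

The Newton step is $d=(\ell,0,0,-\xi,-\xi,0)$. Its multiplier for the equality constraint is zero, and

$$Q(d)=-\tfrac12\ell^2+\mu(2\xi+\xi^2),\qquad\Delta^d=\|c\|.$$

Suppose that $\xi\ge\xi_0:=(1+\eta_1)/2$. Since $\|v\|=O(\mu^4)$, the following hold for small $\mu$.

- If $\ell^2\ge8\mu$, then $Q(d)\le-\mu$ and the Newton step passes Test 1.
- If $\ell^2\le2\mu$, then $Q(d)\ge\mu/4$. Both alternatives in (2.3) fail, so the step is rejected.
- An accepted Newton step satisfies (2.3b). By (2.10), it has $\pi^{trial}\le O(\|v\|/\|c\|)=O(\mu^2)$, so it does not raise $\pi$.

An accepted Newton step has $\alpha_k\le\bar\alpha:=\eta_1/\xi_0<1$, and it gives

$$b_{k+1}=(1-\alpha_k)b_k,\qquad\ell_{k+1}=(1-\beta\alpha_k)\ell_k\ge\sqrt\mu=\ell_0/6.$$

In particular $t_{k+1}\le0$, so the form of the iterate is preserved. For $0\le\alpha\le\bar\alpha$,

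$$(1-\beta\alpha)^{1/(\beta(1-\bar\alpha))}\le\exp\Big(\frac{-\alpha}{1-\bar\alpha}\Big)\le1-\alpha\le(1-\beta\alpha)^{1/\beta}.$$

Multiplying over the accepted steps, and using $\delta\le\mu^2/2$, we obtain

$$b_{\min}:=\tfrac12\mu^2\,6^{-1/(\beta(1-\bar\alpha))}\le b_k\le\mu^2(\ell_k/\ell_0)^{1/\beta}. \tag{3.6}$$

Choose $C$ so that $2^{-C/\mu}\le(1-\xi_0)b_{\min}$ for all small $\mu$. Then $\xi_k\ge1-\delta/b_k\ge\xi_0$. By induction, these statements apply through iteration $m$.

Since $\ell_0^2=36\mu$, we have $m\ge1$. Also $\ell_m^2<8\mu$, so $\ell_m\le\ell_0/2$. By (3.6), $a:=a_m\le2b_m\le2^{-1/(3\mu)}$.

At iteration $m$ the solver next tries $d=v$, which has $u=0$ and $r=0$. The first coordinate vector is orthogonal to the range of $A^T$, and the remaining part of $\gamma+Wv$ lies in that range. Hence $\|\rho\|=\ell_m$.

The $y$-components of the two vectors on the right of (2.2) are $-\Lambda\ell_m$ and $-\Lambda\ell_{m-1}$. Since $\kappa\Lambda=1$, condition (2.2) holds, and Test 3 is passed. By (2.5) and (3.5),

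$$\pi_m\ge\gamma^Tv/\Delta^v\ge\mu/a.$$

Finally, $\|c_m\|\le2a$, $f(x_m)\le6$, and $\ln(1/a)\le\ln(1/b_{\min})=O(1/\mu)$. Since $\pi_m-\pi_*\ge\pi_m/2$, formula (2.11) gives $\Psi_m\le Pa$. ∎

*Proof of Theorem* 3.9. By Lemmas 3.10 and 2.3, $\|c_k\|\le2\mu^2\le\varepsilon\mu$ for all $k$ when $\mu$ is small. Thus (2.9) never holds, and $\Lambda|y_k|\le\frac13$.

We claim that (2.8) fails whenever $t_k\le1$. In that case $s_k^{(3)}\ge13-h(t_k)\ge12$. If (2.8) held, the multiplier $\lambda$ of the last constraint would satisfy $|\lambda|\le2\mu/12$. The first component of $\gamma_k+A_k^T\lambda_{k+1}$ would then be

$$\beta H'(t_k-2+\Lambda y_k)-h'(t_k)\lambda\le-2\mu+\mu/2,$$

contradicting (2.8).

If the Newton step is never rejected, the run therefore never stops. Otherwise $t$ must cross $[\frac12,1]$ during the iterations $k\ge m$.

For these iterations, Lemma 2.3 bounds $\|c_k\|$ and $\|c(z_k(\alpha_k))\|$ by $Pa$. Since $\Delta m_k\ge0$,

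$$\|c_k+A_kd_k\|\le\|c_k\|+|\gamma_k^Td_k|/\pi_k\le Pa.$$

By convexity, $\|c_k+\alpha_kA_kd_k\|\le Pa$ as well. Comparing the last components of $c(z_k(\alpha_k))$ and $c_k+\alpha_kA_kd_k$ gives

$$\int_{t_k}^{t_{k+1}}h''(\sigma)(t_{k+1}-\sigma)\,d\sigma\le Pa.$$

Suppose that $t_{k+1}>t_k$, and let $l_k$ be the length of $[t_k,t_{k+1}]\cap[\frac12,1]$. We have $h''\ge0$ everywhere and $h''\ge3$ on $[\frac12,1]$, so the integral is at least $\frac32l_k^2$. Hence $l_k\le P\sqrt a$.

The crossing therefore takes at least $2^{1/(6\mu)}/P$ iterations, which exceeds $2^{1/(7\mu)}$ for small $\mu$. ∎

## 4. A polynomial bound for exact and safeguarded steps.

Each example raises the penalty parameter with an inexact step at a point where the dual infeasibility is far larger than $\sqrt{g_k}$. The following condition prevents this. Here $\nu\ge0$ is an additional parameter.

**Penalty update condition.** *If $\pi_k>\pi_{k-1}$, then*

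$$\|\rho_k\|^2+|r_k^T\lambda_k^+|\le\nu\|v_k\|. \tag{4.1}$$

Exact solves satisfy this condition with $\nu=0$. Checking it requires no additional matrix-vector product. Since Test 3 requires $v_k\ne0$, a solver whose iterates converge to an exact solution eventually meets (4.1) for any $\nu>0$.

THEOREM 4.1. *Suppose that a run satisfies Assumption* 2.2 *and the penalty update condition. For every $\epsilon\in(0,1]$, unless the run has stopped earlier, some iteration $k\le P\epsilon^{-6}$ satisfies*

$$\|\gamma_k+A_k^T\lambda_{k+1}\|\le\epsilon\quad\text{and}\quad\|A_k^Tc_k\|\le\epsilon. \tag{4.2}$$

*In particular, the run stops within $P\min\{\varepsilon\mu,\varepsilon_{\inf}\}^{-6}$ iterations.*

The first lemma quantifies the arguments of [8, 10] and does not use (4.1).

LEMMA 4.2. *Under Assumption* 2.2, *if* (4.2) *fails for $k=0,\dots,K$, then $K\le P\pi_K^2\epsilon^{-2}$.*

*Proof.* In a nonnull iteration, (2.6) and Lemmas 2.1 and 2.3 give

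$$\Delta m_k\ge(\|d_k\|^2+g_k^2)/P.$$

For $\sigma\ge-\eta_1$ we have $\sigma-\ln(1+\sigma)\le\sigma^2/(1-\eta_1)$. Together with Lipschitz continuity and the convexity of the norm, this gives

$$\phi(z_k(\alpha);\pi_k)-\phi(z_k;\pi_k)\le-\alpha\Delta m_k+P\pi_k\alpha^2\|d_k\|^2\qquad(0<\alpha\le\alpha_k^{\max}).$$

Since $\alpha_k^{\max}\ge1/P$, backtracking yields $\alpha_k\ge1/(P\pi_k)$. Summing the decreases of $\Psi_k$, we find

$$\sum_{k\le K,\ k\text{ nonnull}}(\|d_k\|^2+g_k^2)\le P\pi_K^2. \tag{4.3}$$

By (2.1) and (2.2), $D_0\le P$ and, for $k\ge1$,

$$D_k\le\|\rho_k\|+M\|d_k\|\le\kappa D_{k-1}+P\|v_{k-1}\|+M\|d_k\|.$$

Null iterations have $v_k=d_k=0$. Since $\kappa<1$, Minkowski's inequality and (4.3) give $\sum_{k\le K}D_k^2\le P\pi_K^2$.

If iteration $k<K$ is null, then $z_{k+1}=z_k$ and $g_k=g_{k+1}$. Either iteration $k+1$ is nonnull, so that this value appears in (4.3), or Test 2 gives $g_{k+1}\le\epsilon_2D_k$. Therefore

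$$\sum_{k<K}(D_k^2+g_k^2)\le P\pi_K^2.$$

Each term exceeds $\epsilon^2$, which proves the claim. ∎

LEMMA 4.3. *Under Assumption* 2.2, *if $\pi_k>\pi_{k-1}$ and* (4.1) *holds, then*

$$\pi_k\le P/g_k\quad\text{and}\quad D_k^2\le Pg_k.$$

*Proof.* We have $J>0$, $0<g\le P$, and $\|v\|\le\omega g$. We first show that

$$J\le Pg\quad\text{and}\quad\|u\|^2\le Pg. \tag{4.4}$$

Both are immediate under (2.3a). Under (2.3b), the first follows from (2.10) and Lemma 2.3. For the second, multiply the first equation in (2.1) by $u^T$ and substitute $J=\gamma^Td+\frac12u^TWu$. This gives

$$\tfrac12u^TWu=(\gamma-Wu)^Tv+u^T\rho-r^T\lambda^+-J.$$

Using $J>0$ and (4.1), we obtain $\theta\|u\|^2\le Pg+\|u\|\sqrt{\nu\omega g}$, which proves (4.4).

It follows that $D_k^2\le2\|\rho\|^2+2M^2\|d\|^2\le Pg$. Test 3 and Lemmas 2.1 and 2.3 give $\Delta^d\ge g^2/P$. By (2.5) and (4.4), $\pi_k=\pi_k^{trial}+\delta_\pi\le P/g$. ∎

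*Proof of Theorem* 4.1. Suppose that (4.2) fails for $k=0,\dots,K$. At any of these iterations that raises $\pi$, either $g_k>\epsilon$, or $\epsilon^2<D_k^2\le Pg_k$ by Lemma 4.3. In both cases $g_k\ge\epsilon^2/P$. Hence $\pi_K\le P\epsilon^{-2}$, and Lemma 4.2 gives $K\le P\epsilon^{-6}$.

For $\epsilon=\min\{\varepsilon\mu,\varepsilon_{\inf}\}$, condition (4.2) implies (2.8) or (2.9). ∎

COROLLARY 4.4. *In the setting of Theorem* 3.9, *let $\varepsilon_{\inf}=\mu^3$. For small $\mu$, every run that uses exact solves throughout, or that satisfies the penalty update condition, meets* (2.8) *within $\mu^{-O(1)}$ iterations.*

*Proof.* By Theorem 4.1, it suffices to exclude (2.9). Write $c=(y,-b',-b'',-b''')$, where $b',b'',b'''\ge0$ because of the slack reset. Then

$$A^Tc=\big(h'(t)b''',\ y,\ b''-b',\ s^{(1)}b',\ s^{(2)}b'',\ s^{(3)}b'''\big).$$

We have $\max\{h'(t),s^{(3)}\}\ge3$. If (2.9) held, then $|y|$, $b'''$, and $|b'-b''|$ would be at most $\mu^3$. Both $b'$ and $b''$ would therefore be at least $\varepsilon\mu/2$. Since $s^{(1)}+s^{(2)}\ge b'+b''$, this would give $g\ge(\varepsilon\mu)^2/4>\mu^3$, a contradiction. ∎

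Neither term in (4.1) can be dropped. The run of Theorem 3.2 has $\rho_k=0$ throughout. The run of Theorem 3.9, continued with exact solves, has $r_k=0$ whenever $\pi$ is raised.

## 5. Conclusion and final remarks.

The convergence theorems of [10] cannot be strengthened by deleting outcome (ii). This is so even for strictly convex problems with simple bounds, exact Hessians, and residuals tending to zero. Requiring the LICQ, with no quantitative bound on conditioning, still leaves an exponential gap between inexact and exact steps. Under Assumption 2.2, one extra inequality at penalty increases restores a polynomial iteration bound.

The examples concern the algorithm as analyzed in [10]. They use special starting points, constraints that are degenerate or nearly so, and large multipliers. The steps in Theorems 3.2 and 3.6 are finely tuned, and we do not claim that a particular Krylov solver produces them. The IPOPT implementation also uses the flexible penalty function of [7], which our lower bounds do not cover. We have not shown that the exponent 6 in Theorem 4.1 is optimal.
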